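# THE DOUBLE LOGARITHM IN THE COMPLEXITY OF MATRIX BALANCING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be an irreducible nonnegative $n\times n$ matrix with $m$ positive entries, each at least a fraction $v$ of their sum. Kalantari, Khachiyan, and Shokoufandeh balance $A$ approximately in a number of operations that grows like $n^2m\ln\ln(1/v)$ as $v\to0$. We determine the optimal growth for algorithms that use exact arithmetic, comparisons, and radicals of order at most a fixed $d$, where $n\ge2d$. Matching every row sum to its column sum within a factor $1+\varepsilon\le2$ takes $\Theta(n\ln\ln(1/v))$ operations. Reaching an overall relative error $\varepsilon\le n^{-8}$ takes $\Theta(\ln\ln(1/v))$ operations. Both statements hold up to additive terms polynomial in $n$ and $\ln(1/\varepsilon)$. The lower bounds follow from a direct sum theorem for approximating several roots within a constant factor.

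**Keywords:** Matrix Balancing, Lower Bounds, Algebraic Computation Trees, Direct Sum Theorems, Strongly Polynomial Algorithms.

## 1. Introduction.

A nonnegative square matrix is *balanced* when its vector of row sums coincides with its vector of column sums. To balance $A=(a_{ij})$ is to find a positive matrix $X=\mathrm{diag}(x_1,\dots,x_n)$ for which $XAX^{-1}$ has this property. We assume throughout that $A$ has zero diagonal and that the directed graph of its $m$ positive entries is strongly connected. Such an $X$ then exists, and its diagonal minimizes

$$F_A(x)=\sum_{i,j}a_{ij}\frac{x_i}{x_j};$$

see Osborne [19] and Kalantari, Khachiyan, and Shokoufandeh [15]. Let $\sigma$ be the sum of the entries of $A$. We write $\mathcal M(n,v)$ for the class of these matrices whose positive entries are all at least $v\sigma$.

**Definition 1.** Let $r$ and $c$ be the vectors of row and column sums of $XAX^{-1}$, and let $0<\varepsilon\le1$. We say that $X$ achieves

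- *absolute error* $\varepsilon$ if $\|r-c\|\le\varepsilon$;
- *relative error* $\varepsilon$ if $\|r-c\|\le\varepsilon F_A(x)$;
- *strict error* $\varepsilon$ if $\max(r_i/c_i,c_i/r_i)\le1+\varepsilon$ for every $i$.

Vector norms are Euclidean. The first two criteria come from [15], and the third is that of Ostrovsky, Rabani, and Yousefi [21].

The main theorem of [15] reaches relative error $\varepsilon$ by the ellipsoid method in

$$O\Big(n^2m\ln\Big(\frac n\varepsilon\ln\frac1v\Big)\Big)\tag{1.1}$$

arithmetic operations. The same double logarithm appears in the iteration bounds of Bürgisser, Li, Nieuwboer, and Walter [6]. The methods of Cohen et al. [10] and Chen et al. [9], and the analyses of Osborne's iteration in [7] and [20], depend much better on the size of the matrix, but their bounds involve $\ln(1/v)$. The lower bounds for balancing known to us, such as that of [20], concern particular iterations.

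For the related problem of scaling to prescribed row and column sums, Linial, Samorodnitsky, and Wigderson [17] removed all dependence on the entries; see also Dadush and Ramachandran [11]. This suggests asking how much of the dependence on $v$ in (1.1) is necessary.

**Definition 2.** An *algorithm of order* $d$ is an algebraic computation tree, as in Ben-Or [2], with arbitrary real constants. A step applies one of $+,-,\times,\div$, takes the $k$-th root of a nonnegative number for some $k\le d$, or branches on a sign. The *cost* is the largest number of steps on a legal input. A balancing algorithm outputs $x_1,\dots,x_n$, and its tree may depend on $n$, $v$, and $\varepsilon$.

Order 1 means rational arithmetic, and Osborne's iteration has order 2. Our main result (Theorem 4) is the following.

*Fix $d$, and let $n\ge2d$ and $v\le n^{-8}$. An algorithm of order $d$ that achieves strict or absolute error 1 on $\mathcal M(n,v)$ has cost $\Omega(n\ln\ln\frac1v)-O(n^2\ln n)$. One that achieves relative error $n^{-8}$ has cost $\Omega(\ln\ln\frac1v)-O(1)$. The constants depend only on $d$.*

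In this model, therefore, no function of $n$ and $\varepsilon$ bounds the cost of balancing. Theorem 3 shows that the strict and relative bounds have the right order as $v\to0$:

*Algorithms of order 1 achieve strict error $\varepsilon$ at cost $O(n\ln\ln\frac1v)+\mathrm{poly}(n,\ln\frac1\varepsilon)$, and relative error $\varepsilon$ at cost $O(\ln\ln\frac1v)+\mathrm{poly}(n,\ln\frac1\varepsilon)$.*

Thus the coefficient $n^2m$ of $\ln\ln(1/v)$ in (1.1) can be lowered to a constant, but not to zero. The lower bounds rest on Theorem 2:

*Fix a prime $p$. An algorithm of order less than $p$ that approximates the $p$-th roots of $n$ numbers in $[1,e^L]$ within a constant factor has cost $\Omega(n\ln L)-O(n^2\ln2n)$.*

For a single root, doubly logarithmic lower bounds go back to Renegar [22], Mansour, Schieber, and Tiwari [18], and Bshouty [4]. Hochbaum [14] used Renegar's bound to exclude strongly polynomial algorithms for nonlinear allocation. The new point here is the factor $n$: no sharing of work among the roots saves more than a constant factor as $L\to\infty$.

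The proof uses Strassen's degree method [5, Chapter 8] and the gradient computation of Baur and Strassen [1]. Its geometric part is a quantitative form of the classical fact that a gradient map of constant deficient rank has flat level sets (Hartman and Nirenberg [12]). Its counting part is in the spirit of Bombieri and Pila [3].

Section 2 describes the functions that a tree computes. Section 3 shows that an approximation to $n$ roots forces a certain Hessian to have large rank, and Section 4 turns this into a lower bound. Section 5 gives the algorithms, and Section 6 proves the lower bounds for balancing.

## 2. Algebraic Functions Computed by a Tree.

In Sections 2–4 we fix a prime $p$, and implied constants depend only on $p$. Consider an algorithm of order less than $p$ which, for every $z\in[1,e^L]^n$, outputs $y$ with

$$\tfrac12\le\varphi_i\le2,\qquad\text{where }\varphi_i=z_iy_i^p,\quad i=1,\dots,n.\tag{2.1}$$

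Adding $O(n)$ steps, we may assume that it also computes the $\varphi_i$ and that its cost $T$ is at least $n$.

Write $z_j=e^{w_j}$. Introduce new variables $\lambda\in\mathbb C^n$, put $\zeta=(w,\lambda)$, and define

$$f(\zeta)=\sum_i\lambda_i\varphi_i(w),\qquad\gamma=\nabla f,\qquad H=\nabla^2f.$$

The last $n$ coordinates of $\gamma$ are $\varphi_1,\dots,\varphi_n$. The matrix $H$ is symmetric, and its lower right $n\times n$ block is zero. We denote singular values by $s_1\ge s_2\ge\cdots$.

**Lemma 1.** *There are an integer $D=2^{O(T)}$ with $D\ge100n$, a nonzero polynomial $\Delta(z)$ of degree at most $D$, and at most $D$ irreducible varieties in $\mathbb C^{4n}$ of dimension $2n$ and degree at most $D$, with the following properties. Put $U=\{w\in\mathbb C^n:\Delta(e^w)\ne0\}$. Near almost every point of $[0,L]^n$ the functions $y_i,\varphi_i$ are analytic, and:*

(i) *They continue along every path in $U$ without vanishing. Each $\varphi_i$ satisfies an equation $R(z,\varphi_i)=0$ of degree at most $D$ in which $R(z,0)$ divides $\Delta$.*

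(ii) *For some positive integer $\omega\le D$ prime to $p$, every branch of $y_i$ returns to itself when $z$ runs $\omega$ times around a closed curve in $\exp U$.*

(iii) *The points $(z,\lambda,\gamma)$ of all these continuations lie on a single one of the varieties.*

**Proof.** Computed values are semialgebraic functions of $z$. Hence, near almost every input, the leaf is fixed and the values $g_1,g_2,\dots$ on its path are analytic.

Each step gives an equation of degree at most $p$, such as $g_jg_b=g_a$ or $g_j^k=g_a$. Where the divisors are nonzero, the system has finitely many solutions for each $z$. So the Zariski closure of the graph of $(g_j)$ is an $n$-dimensional irreducible component $W$ of its solution set. There are at most $3^T$ leaves. By Bézout's inequality [5, Chapter 8], the degrees of all the components $W$ add up to at most $(3p)^T$.

On a given $W$, replace each $g_j$ that vanishes identically by the constant 0. Every other $g_j$ satisfies an irreducible equation $R_j(z,g_j)=0$ of degree at most $\deg W$, with $R_j(z,0)\not\equiv0$. Let $\Delta$ be the product of the $R_j(z,0)$ over all $j$ and $W$. Inductively, $g_j$ continues along paths in $U$, because its divisor or radicand has no zero there. Its own equation then shows that it has no zero either. This gives (i).

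If the earlier values return after $\omega'$ turns, then a $k$-th root of one of them returns after $k\omega'$ turns. Thus (ii) holds with $\omega=((p-1)!)^T$.

The chain rule, applied backwards as in [1], computes $\gamma$ from $z$, $\lambda$, and the $g_j$ in $O(T)$ rational operations. For a root $g_j=g_a^{1/k}$ the local derivative is $g_j/(kg_a)$. Bézout's inequality and projection now give, for each $W$, one variety of degree $2^{O(T)}$ as in (iii). □

**Lemma 2.** *Let $0<\delta<1$. The set of points within distance $\delta$ of the complement of $U$ meets every real unit cube in $n$-dimensional measure at most $D^{O(n)}\delta$. It meets every complex unit ball in $2n$-dimensional measure at most $D^{O(n)}\delta^2$.*

**Proof.** We may assume $8nD\delta\le1$. Put $\Lambda=1/(4n\delta)$. Suppose that at $z=e^w$ we have

$$P\ne0\quad\text{and}\quad|z_j\partial_jP|\le\Lambda|P|$$

for all $j$ and all partial derivatives $P\not\equiv0$ of $\Delta$, including $\Delta$ itself. For $\|w'-w\|\le\delta$, Taylor's formula then gives

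$$|\Delta(e^{w'})/\Delta(e^w)-1|\le e^{2n\Lambda\delta}-1<1,$$

so $w'\in U$.

There are at most $n(D+1)^n$ pairs $(P,j)$. Fix one, and fix generic values of the coordinates other than $z_j$. Then $z_j\partial_jP/P=\sum_a(1-a/z_j)^{-1}$, summed over at most $D$ roots $a$. The condition can therefore fail only if $w_j$ is within $8nD\delta$ of a logarithm of a root. Fubini's theorem gives both bounds. □

**Lemma 3.** *If the ball of radius $\delta\le1$ about $w$ lies in $U$, then on every branch*

$$|\partial\varphi_i/\partial w_j|\le4D|\varphi_i|/\delta\quad\text{at }w.\tag{2.2}$$

*If also $\|\lambda\|\le2$ and all $|\varphi_i(w)|\le4$, then the derivatives of $f$ up to order three are at most $(D/\delta)^{O(1)}$ on a ball of radius $(\delta/D)^{O(1)}$ about $(w,\lambda)$.*

**Proof.** On the disc of radius $\delta$ in the variable $w_j$, Lemma 1(i) shows that $\varphi_i$ has no zero, and is either constant or takes each value at most $D$ times. A zero-free holomorphic function $g$ on the unit disc that takes each value at most $D$ times satisfies $|g'(0)|\le4D|g(0)|$; see Hayman [13, Chapter 5]. This proves (2.2). Integrating (2.2), with $\delta/2$ in place of $\delta$, bounds $f$ near $(w,\lambda)$. Cauchy's estimates give the rest. □

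We shall use the inverse function theorem in the following form, which comes from the usual contraction argument. Let a holomorphic map have second derivative of norm at most $B\ge4$ on a ball of radius $1/B$, and let its Jacobian at the center have an inverse of norm at most $B$. Then every value within $\delta\le B^{-4}$ of the central value is attained within $2B\delta$ of the center.

## 3. A Rank Theorem for the Hessian.

From now on a point of $U\times\mathbb C^n$ carries a branch of the computed functions, obtained by continuation as in Lemma 1. Call $\zeta=(w,\lambda)$ a *$(K,k)$-point* if $U$ contains the ball of radius $1/K$ about $w$ and $s_k(H(\zeta))\ge1/K$. For $k=0$ the second condition is void.

**Theorem 1.** *Let $w_0\in[0,L]^n$ be a point to which Lemma 1 applies, and let $(w_0,0)$ be a $(K_0,0)$-point, where $K_0\ge D$. Then continuation from it leads to a $(K,\lceil n/2\rceil)$-point $(w,\lambda)$ with*

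$$\ln K_0\le\ln K\le(2n)^{O(n)}\ln K_0,\qquad\|\mathrm{Re}\,w-w_0\|\le1,\qquad\|\lambda\|\le1,\qquad|\varphi_i|\le3.$$

We raise the rank one unit at a time. If it could not be raised, $\varphi$ would stay almost constant along a line in the kernel of $H$. We show that a suitable such line closes up in the variables $z$, and that this is incompatible with the form $\varphi_i=z_iy_i^p$.

**Lemma 4.** *There is an absolute constant $C$ with the following property. Let $K\ge D$, $0\le k<n/2$, and $K'=K^{(2n)^C}$. Let $\zeta_0$ be a $(K,k)$-point at which $\|\lambda\|\le1$ and $1/3\le|\varphi_i|\le3$ for all $i$. Then there is a $(K',k+1)$-point at which each of $\mathrm{Re}\,w$, $\lambda$, and $\varphi$ is within $1/K$ of its value at $\zeta_0$.*

**Proof.** The letter $Q$ denotes quantities at most $K^{(2n)^c}$, where the absolute constant $c$ may change between occurrences. These constants are chosen in order, and $C$ is chosen last. Put $\eta=1/K'$. Call a point *near* if $\mathrm{Re}\,w$, $\lambda$, and $\varphi$ are within $1/K$ of their values at $\zeta_0$. Suppose the conclusion fails. Then

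$$s_{k+1}(H)<\eta\ \text{ at every near point with }\mathrm{dist}(w,\mathbb C^n\setminus U)>\eta.\tag{3.1}$$

*Step 1: A vector field.* Since $s_k(H(\zeta_0))\ge1/K$, some $k\times k$ submatrix $H_{IJ}(\zeta_0)$ has determinant at least $1/Q$ in absolute value. By Lemma 3 there is a ball $\mathcal B$ about $\zeta_0$, of radius $1/Q\le K^{-3}$, on which

- the derivatives of $f$ up to order three, and $\|H_{IJ}^{-1}\|$, are at most $Q$;
- $\varphi$ stays within $K^{-2}$ of $\varphi(\zeta_0)$.

We shall shrink $\mathcal B$ twice, keeping its radius of the form $1/Q$.

Write $H_I$ for the rows of $H$ indexed by $I$. For $\zeta\in\mathcal B$, let $\Pi(\zeta)$ be the projection onto $\ker H_I(\zeta)$ that changes only the coordinates in $J$. It is holomorphic, and it and its derivative have norm at most $Q$. Up to sign, each nonzero entry of $H\Pi$ is a minor of $H$ of order $k+1$ divided by $\det H_{IJ}$. Hence (3.1) gives

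$$\|H\Pi\|\le Q\eta\quad\text{on }\mathcal B.\tag{3.2}$$

As $2k<n$, the kernel of $H_I(\zeta_0)$ contains a unit vector $\xi\in\mathbb R^n\times\{0\}$. For $0<\theta<1$, Dirichlet's theorem gives a nonzero $u\in\mathbb Z^n\times\{0\}$ within $\theta$ of the line $\mathbb R\xi$, with $\|u\|\le(2n/\theta)^{O(n)}$. After division we may assume that the coordinates of $u$ have greatest common divisor 1. Define

$$\Xi(\zeta)=2\pi\mathrm i\,\Pi(\zeta)u=2\pi\mathrm i\,u+h(\zeta).$$

The vector $h$ is supported on $J$. Since $\Pi(\zeta_0)\xi=\xi$, we can take $\theta=1/Q$ small enough and shrink $\mathcal B$ so that

$$\|u\|\le Q,\qquad\|h\|\le K^{-4}\quad\text{on }\mathcal B.$$

By Cauchy's estimates we may also assume that the first two derivatives of $\Xi$ are at most $Q$ there.

*Step 2: A family of paths.* Put

$$\Phi(\zeta,t)=\zeta+t\,\Xi(\zeta),\qquad M(\zeta,t)=\partial_\zeta\Phi=\mathrm{Id}+t\,\Xi'(\zeta).$$

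We have $\det M(\zeta_0,t)=\prod_j(1-t/t_j)$, with at most $2n$ factors and $|t_j|\ge1/Q$. Take $a_0=1/Q$ with $2a_0\le|t_j|$ for all $j$ and $2\pi a_0\|u\|\le K^{-3}$. Choose $a\in(0,a_0]$ at distance at least $a_0/(8n)$ from every $\mathrm{Im}\,t_j$. Let $\Gamma$ be the polygonal path from $0$ through $\mathrm ia$ to $\mathrm ia+D$.

On $\Gamma$ each factor satisfies

$$|1-t/t_j|\ge\frac{|t-t_j|}{|t-t_j|+|t|}\ge\frac1Q.$$

After shrinking $\mathcal B$ again, every $\Phi(\cdot,t)$ with $t\in\Gamma$ is therefore injective on $\mathcal B$, and

$$\|M\|,\ \|M^{-1}\|\le Q\quad\text{on }\mathcal B\times\Gamma.\tag{3.3}$$

Since $\Phi=\zeta+2\pi\mathrm i\,tu+th$, the values of $\mathrm{Re}\,w$ and $\lambda$ at $\Phi$ are within $K^{-2}$ of those at $\zeta_0$.

Next we keep the paths inside $U$. Fix $t\in\Gamma$, and choose $\zeta$ uniformly from the ball concentric with $\mathcal B$ and of half its radius. By Lemma 2 and (3.3), the $w$-part of $\Phi(\zeta,t)$ is within $3\delta$ of the complement of $U$ with probability at most $Q\delta^2$. A net of $Q/\delta$ values of $t$ approximates each path within $\delta$. For a suitable $\delta=1/Q$, the probabilities over the net add up to less than 1.

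Hence there are $\zeta_1$ and $\rho=1/Q$ such that, for $\|\zeta-\zeta_1\|\le3\rho$ and $t\in\Gamma$, we have $\zeta\in\mathcal B$ and the $w$-part of $\Phi(\zeta,t)$ is at distance at least $\delta$ from the complement of $U$. Continue $f$ along these paths. They have length at most $Q$, so (2.2) and Cauchy's estimates give a number $\beta=1/Q\le1/12$ with

$$\|H(\Phi)\Xi(\zeta)\|\le e^{1/\beta}\qquad(\|\zeta-\zeta_1\|\le3\rho,\ t\in\Gamma).\tag{3.4}$$

*Step 3: The gradient is almost constant along the paths.* Let $\psi(\zeta,t)=\gamma(\Phi)-\gamma(\zeta)$. Then

$$\partial_t\psi=H(\Phi)\Xi,\qquad\partial_\zeta\psi=H(\Phi)M-H(\zeta).\tag{3.5}$$

Moreover $M^T\gamma(\Phi)=\nabla_\zeta f(\Phi)$, and $M^T\gamma(\zeta)$ is affine in $t$. Therefore

$$\partial_t^2(M^T\psi)=\nabla_\zeta\big(\Xi^TH(\Phi)\,\Xi\big).\tag{3.6}$$

Let $t$ range over an initial part of $\Gamma$, and let $\mu$ be the maximum of $\|H(\Phi)\Xi\|$ over these $t$ and $\|\zeta-\zeta_1\|\le\rho$. We claim that if $\mu,\eta\le1/Q$ for a sufficiently large $Q$, then

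$$\mu\le Q(\mu^2+\eta)^{3/4}.\tag{3.7}$$

By (3.5) we have $\|\psi\|\le Q\mu$. As $\varphi$ is part of $\gamma$, the points $\Phi$ are near, and so $s_{k+1}(H(\Phi))<\eta$. On the ball of radius $(1-\beta)\rho$ about $\zeta_1$, Cauchy's estimate gives $\|\partial_\zeta\psi\|\le Q\mu$. With (3.3) and (3.5), this shows that $s_k(H(\Phi))\ge1/Q$ there.

A complex symmetric matrix has a Takagi factorization $H=Z^T\mathrm{diag}(s_j)Z$ with $Z$ unitary. It gives

$$|\Xi^TH\Xi|\le\|H\Xi\|^2/s_k+s_{k+1}\|\Xi\|^2,$$

where the first term is absent if $k=0$. Thus $|\Xi^TH(\Phi)\Xi|\le Q(\mu^2+\eta)$ on this ball. On the ball of radius $(1-2\beta)\rho$, the right side of (3.6) obeys a bound of the same form.

At $t=0$ the vector $M^T\psi$ vanishes, and its derivative $H(\zeta)\Xi$ has norm at most $Q\eta$ by (3.2). Integrating (3.6) along $\Gamma$ therefore bounds both $M^T\psi$ and

$$\partial_t(M^T\psi)=\Xi'^{\,T}\psi+M^TH(\Phi)\Xi$$

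by $Q(\mu^2+\eta)$. By (3.3),

$$\|H(\Phi)\Xi\|\le Q(\mu^2+\eta)\le1\qquad(\|\zeta-\zeta_1\|\le(1-2\beta)\rho).$$

For fixed $t$, apply Hadamard's three circles theorem on the complex lines through $\zeta_1$, with radii $(1-2\beta)\rho$, $\rho$, and $3\rho$. The outer circle receives an exponent at most $3\beta\le1/4$, so (3.4) contributes a factor at most $e^3$. This proves (3.7).

When the initial part is the single point $0$, we have $\mu\le Q\eta<\sqrt\eta$. As the part grows, $\mu$ changes continuously. For large $C$, the value $\mu=\sqrt\eta$ violates (3.7). Hence $\mu<\sqrt\eta$ for the whole of $\Gamma$, and

$$\|\psi(\zeta_1,t)\|,\ \|\partial_\zeta\psi(\zeta_1,t)\|\le Q\sqrt\eta\qquad(t\in\Gamma).\tag{3.8}$$

*Step 4: The path closes up.* We show that

$$\|h(\zeta_1)\|\le Q\sqrt\eta.\tag{3.9}$$

If $k=0$ then $h=0$, so let $k\ge1$. Take $\zeta=\zeta_1$. By (3.5), (3.8), and symmetry, $H(\Phi)$ is within $Q\sqrt\eta$ of both $H(\zeta_1)M^{-1}$ and $M^{-T}H(\zeta_1)$. The first expression gives $s_k(H_I(\Phi))\ge1/Q$. The second, with (3.2), gives $\|H(\Phi)\Pi(\zeta_1)\|\le Q\sqrt\eta$. Consequently

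$$s_k\big(H_I(\Phi)(\mathrm{Id}-\Pi(\zeta_1))\big)\ge1/Q.$$

The range of $\mathrm{Id}-\Pi$ is supported on $J$, so $\|H_{IJ}(\Phi)^{-1}\|\le Q$.

Consider the $D+1$ points

$$\zeta^{(j)}=\Phi(\zeta_1,\mathrm ia+j)=\zeta^{(0)}+2\pi\mathrm i\,ju+jh(\zeta_1),\qquad j=0,\dots,D.$$

By (3.8), Lemma 3, and the inverse function theorem, we can move the $J$-coordinates of each by at most $Q\sqrt\eta$ so that $\gamma_I=\gamma_I(\zeta_1)$ exactly, with $H_{IJ}$ still nonsingular.

Let $V$ be the variety of Lemma 1(iii). Project it to $\mathbb C^{2n}$ by keeping $\gamma_I$ and the coordinates of $(z,\lambda)$ outside $J$. All the moved points have the same image, and on each of their branches the projection is locally invertible. If their values of $(z,\lambda)$ were distinct, every fiber over some open set would contain $D+1$ points. But a generic fiber has at most $\deg V\le D$ points.

So two of the moved points have the same $(z,\lambda)$. For some $j\ne j'$, the vector $(j-j')h(\zeta_1)$ is thus within $Q\sqrt\eta$ of $2\pi\mathrm i\,\mathbb Z^n\times\{0\}$. Its norm is at most $K^{-3}$, so the lattice point is zero. This proves (3.9).

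*Step 5: Winding numbers.* By (3.9), for $0\le t\le\omega$ the point $\zeta^{(0)}+2\pi\mathrm i\,tu$ is within $Q\sqrt\eta$ of $\Phi(\zeta_1,\mathrm ia+t)$. This segment therefore lies in $U\times\mathbb C^n$. By (3.8) and Lemma 3, $\varphi$ stays within $1/K$ of $\varphi(\zeta_0)$ along it.

In the variables $z$, the segment is a closed curve traversed $\omega$ times. By Lemma 1(ii), each $y_i$ describes a closed curve, with some winding number $\nu_i$ about zero. The curve described by $\varphi_i=z_iy_i^p$ lies in a disc that omits zero. Hence

$$\omega u_i+p\nu_i=0,\qquad i=1,\dots,n.$$

As $p$ does not divide $\omega$, it divides every $u_i$. This contradicts the choice of $u$. □

**Proof of Theorem 1.** Apply Lemma 4 for $k=0,\dots,\lceil n/2\rceil-1$. The parameter $K$ is at least squared each time, so the total change in each of $\mathrm{Re}\,w$, $\lambda$, and $\varphi$ is at most $2/K_0\le1/50$. By (2.1), the hypotheses of the lemma hold at every stage. □

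## 4. A Direct Sum Theorem for Roots.

**Theorem 2.** *For each prime $p$ there are $c,C>0$ with the following property. Let $n\ge1$ and $L\ge1$. Every algorithm of order less than $p$ that satisfies (2.1) on $[1,e^L]^n$ has cost at least*

$$cn\ln L-Cn^2\ln2n.$$

**Remark 1.** Any fixed positive bounds can replace $1/2$ and $2$ in (2.1). Indeed, $O(1)$ comparisons for each $i$ find a power of the constant $2^{1/p}$ by which to correct $y_i$. Passing between roots and their reciprocals costs $n$ divisions.

**Proof of Theorem 2.** Let $N$ be a positive integer, and put $\ell=NT(2n)^{C_1n}$ for a large constant $C_1$. Assume that $\ell N\le L$. We shall prove that

$$N^{n/4}\le49^nD^2\tag{4.1}$$

by exhibiting many polynomials that are linearly independent on one of the varieties of Lemma 1.

For each $\alpha\in\{0,\dots,N-1\}^n$, Lemma 2 provides a point of the cube $\ell\alpha+[0,1]^n$ to which Theorem 1 applies, with a common $K_0=D^{O(n)}$. We obtain $(K,\lceil n/2\rceil)$-points $\zeta_\alpha$ with a common $K$ satisfying $\ln K\le T(2n)^{O(n)}$. For a set $\mathcal A$ of at least $N^n/D$ indices, their branches lie on the same variety $V$.

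Put $r=\lceil n/4\rceil$, so that $2r-1\le\lceil n/2\rceil$. Let $H_w$ consist of the first $n$ columns of $H$. The only nonzero block in the remaining columns is the transpose of a block of $H_w$. Hence, at $\zeta_\alpha$,

$$1/K\le s_{2r-1}(H)\le2s_r(H_w).$$

So some minor of $H_w$ of order $r$, with rows $I(\alpha)$ and columns $J(\alpha)$, has absolute value at least $K^{-O(n)}$. This minor is the Jacobian determinant of the map

$$(w_{J(\alpha)},\lambda)\mapsto(\gamma_{I(\alpha)},\lambda).$$

By Lemma 3 and the inverse function theorem, there is a ball $\mathcal B_\alpha$ of radius at most 1 about $\zeta_\alpha$ on which $\|\gamma\|\le K^{O(1)}$, and on which $(\gamma_{I(\alpha)},\lambda)$ covers a polydisc of radius $K^{-O(n)}$ in $\mathbb C^{n+r}$.

Consider all products of $z^\alpha$, $\alpha\in\mathcal A$, with a monomial in $(\gamma_{I(\alpha)},\lambda)$ whose exponents are less than $N$. We claim that they are linearly independent on $V$. A dependence could be written as

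$$\sum_{\alpha\in\mathcal A}e^{-\ell\|\alpha\|^2/2}\,z^\alpha\,R_\alpha(\gamma_{I(\alpha)},\lambda)=0.\tag{4.2}$$

Choose $\alpha$ for which the absolute values of the coefficients of $R_\alpha$ have the largest sum, and normalize this sum to 1.

Cauchy's inequalities bound the Taylor coefficients of $R_\alpha$ at the center of the polydisc in terms of its maximum on the polydisc. Re-expanding about the origin, we find that this maximum is at least $K^{-O(n^2N)}$. Take a point of $\mathcal B_\alpha$ where it is attained.

At this point every $|R_{\alpha'}|$ is at most $K^{O(nN)}$, and $\mathrm{Re}\,w=\ell\alpha+b$ with all $|b_j|\le3$. For $\alpha'\ne\alpha$ and $\ell\ge12$,

$$\frac{e^{-\ell\|\alpha'\|^2/2}|z^{\alpha'}|}{e^{-\ell\|\alpha\|^2/2}|z^\alpha|}=\exp\Big((\alpha'-\alpha)^Tb-\frac\ell2\|\alpha'-\alpha\|^2\Big)\le e^{-\ell/4}.$$

Thus (4.2) implies

$$K^{-O(n^2N)}\le N^nK^{O(nN)}e^{-\ell/4}.$$

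This is false when $C_1$ is large, and the claim follows.

We have found at least $N^{2n+r}/D$ independent polynomials of degree at most $3nN$. By Chardin's theorem [8], the polynomials of degree at most $t$ on an irreducible variety $V$ of dimension $s$ span a space of dimension at most $\deg V\cdot\binom{t+s}{s}$. Therefore

$$\frac{N^{2n+r}}D\le D\binom{3nN+2n}{2n}\le D(7N)^{2n},$$

which gives (4.1).

It remains to choose $N$. If $T>\sqrt L$, the theorem follows from $n\ln L\le4nL^{1/4}\le\sqrt L+4n^2$. Otherwise let

$$N=\big\lfloor L^{1/4}(2n)^{-C_1n/2}\big\rfloor.$$

If $N=0$, then $\ln L=O(n\ln2n)$ and the asserted bound is void for large $C$. If $N\ge1$, then $\ell N\le L$, and (4.1) gives

$$T=\Omega(n\ln N)\ge\Omega(n\ln L)-O(n^2\ln2n).$$

The $O(n)$ steps added in Section 2 are absorbed in the last term. □

## 5. Balancing with Few Root Extractions.

**Theorem 3.** *Let $n\ge2$, $v\le n^{-8}$, and $0<\varepsilon\le1$. On $\mathcal M(n,v)$, algorithms of order 1 achieve*

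(i) *strict error $\varepsilon$ at cost $O(n\ln\ln\frac1v)+\mathrm{poly}(n,\ln\frac1\varepsilon)$;*

(ii) *relative error $\varepsilon$ at cost $O(\ln\ln\frac1v)+\mathrm{poly}(n,\ln\frac1\varepsilon)$.*

*The constants and polynomials are absolute.*

We use two results of [15, Sections 4 and 5]. First, for a rational matrix, a positive rational $x$ with $\ln F_A(x)\le\ln\min F_A+\delta$ can be found in time polynomial in the input length and $\ln(1/\delta)$. Second, for any matrix, such an $x$ with $\delta=\varepsilon^2/16$ has relative error $\varepsilon$ and absolute error $e\sigma\varepsilon$. An algorithm of order 1 can read binary digits by comparisons and then simulate the first computation. It is therefore enough to reduce the problem to matrices with short entries.

The reduction is an approximate version of the max-balancing procedure of Schneider and Schneider [23].

**Lemma 5.** *In at most $n-1$ rounds, each of cost $O(\ln\ln\frac1v)+\mathrm{poly}(n)$, one can compute $X$ such that $B=XAX^{-1}$ has the following property. For every nonempty proper set $S$ of vertices, the largest entry leaving $S$ is at most $2^n$ times the largest entry entering $S$.*

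*The first round alone gives a scaling and a number $\bar\mu$ such that all entries are at most $\bar\mu$ and some cycle has geometric mean at least $\bar\mu/2$.*

**Proof.** Normalize $\sigma=1$. Maintain a partition of the vertices into blocks, initially singletons.

In each round, contract the blocks and discard loops. By Karp's algorithm [16], find a simple cycle with the largest geometric mean $\mu$. Geometric means can be compared by raising them to integer powers, so this costs $\mathrm{poly}(n)$.

Next find $\bar\mu\in[\mu,2\mu]$. If the cycle has length $k$, we know $\mu^k$. Square $2$ and $2^k$ repeatedly, and use the two tables to bisect on the exponent of a power of 2. This costs $O(k+\ln(2+|\ln\mu|))$. If the previous round's $\bar\mu$ is smaller, use that value instead. It is at least $\mu$, because it bounds all entries between blocks.

Give each arc the weight $b_{ij}/\bar\mu$, so that no cycle has product greater than 1. For each block compute the largest product along a path ending there, allowing the empty path. Multiply the scaling factors of the block by this number. Entries inside blocks do not change, and all entries between blocks become at most $\bar\mu$. Those on the chosen cycle are then at least $\mu^k/\bar\mu^{k-1}\ge2^{-n}\bar\mu$. Merge the blocks of this cycle.

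A bound $L\ge1$ on all $|\ln b_{ij}|$ grows by a factor $O(n)$ in a round. Hence each root costs $O(\ln\ln\frac1v+n\ln n)$.

Finally, take any arc leaving $S$, and consider the round in which its ends are merged. Its entry is at most that round's $\bar\mu$. The merged block is strongly connected by arcs of the cycles chosen so far, all with entries at least $2^{-n}\bar\mu$. One of these arcs enters $S$. □

**Proof of Theorem 3.** We may assume that $\varepsilon$ is a power of $1/2$. Both parts shrink large multiplicative gaps, a standard device used for instance in [11].

(i) Take $B$ from Lemma 5, and put

$$\delta=\varepsilon/128,\qquad\kappa=(2^{n+2}m)^n,\qquad\Lambda=2n\kappa^2/\delta.$$

Sort the positive entries of $B$. Divide them into classes wherever two consecutive entries have ratio greater than $\Lambda$. Multiply each class by its own factor, so that these ratios become $\Lambda$ and the least entry becomes 1. Then round each entry up to a multiple of $\delta$.

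The resulting matrix $B'$ has polynomial length. It satisfies the cut condition of Lemma 5 with $2^{n+1}$ in place of $2^n$. Find a scaling $Y$ with absolute error $\delta/(n\kappa)$ for $B'$.

Sort the diagonal entries of $Y$. Let $t\ge1$ be the ratio of two consecutive ones, let $S$ index those above this gap, and let $b\ge1$ be the largest entry of $B'$ leaving $S$. In $YB'Y^{-1}$, the total leaving $S$ is at least $tb$, and the total entering $S$ is at most $2^{n+1}mb/t$. These totals differ by at most 1, so $t\le2^{n+2}m$.

Thus all ratios of diagonal entries of $Y$ are at most $\kappa$. The row and column sums $r'_i,c'_i$ of $YB'Y^{-1}$ are then at least $1/\kappa$, so they agree within a factor $1+\delta$.

Fix $i$, and consider the highest class that meets row $i$ or column $i$. Multiply all of $B$ by the factor of this class. Its entries in that class now agree with those of $B'$ within a factor $1+\delta$. In either matrix, after scaling by $Y$, the entries of lower classes in row and column $i$ total at most $2\delta(r'_i+c'_i)$, by the choice of $\Lambda$. So the two matrices have $i$-th row sums, and $i$-th column sums, within $4\delta(r'_i+c'_i)$ of each other. It follows that $Y$ achieves strict error $\varepsilon$ for $B$.

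(ii) Perform only the first round of Lemma 5, and divide by $\bar\mu$. This gives a matrix $B$ with entries at most 1. The arithmetic-geometric mean inequality on the chosen cycle shows that $\min F_B\ge1$. Put $\delta=\varepsilon^2/48$ and $\tau=(\delta/n^2)^n$. Round each positive entry of $B$ up to a multiple of $\tau$, obtaining $B'$.

Take a minimizer of $F_B$, sort its coordinates, and reduce to $n^2/\delta$ every consecutive ratio that exceeds this number. Call the result $x^\circ$. Each term of $F_B$ either does not increase or becomes at most $\delta/n^2$. Hence

$$F_{B'}(x^\circ)\le\min F_B+\delta+m\tau(n^2/\delta)^{n-1}\le e^{2\delta}\min F_B.$$

Since $F_B\le F_{B'}$, a $\delta$-minimizer of $\ln F_{B'}$ is a $3\delta$-minimizer of $\ln F_B$. It therefore has relative error $\varepsilon$ for $B$. The matrix $B'$ has polynomial length, which completes the proof. □

**Remark 2.** With radicals of all orders up to $n$ we can take $\bar\mu=\mu$ in Lemma 5, and the cost no longer depends on $v$. Some restriction on the radicals is therefore necessary in the lower bounds.

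## 6. Lower Bounds for the Matrix Balancing Problem.

**Theorem 4.** *For each $d\ge1$ there are $c,C>0$ with the following property. Let $n\ge2d$ and $v\le n^{-8}$, and let an algorithm of order $d$ have cost $T$ on $\mathcal M(n,v)$.*

(i) *If it achieves strict error 1, or absolute error 1, then*

$$T\ge cn\ln\ln\frac1v-Cn^2\ln n.$$

(ii) *If it achieves relative error $\varepsilon\le n^{-8}$, then*

$$T\ge c\ln\ln\frac1v-C\qquad\text{and}\qquad T\ge cn\ln\ln\frac1{\max(\varepsilon,v)}-Cn^2\ln n.$$

*Each bound already holds for matrices with a fixed pattern of at most $2n-2$ positive entries.*

**Proof.** Choose a prime $p$ with $d<p\le2d$, and an integer $q$ with $1\le q\le(n-1)/(p-1)$. Take $q$ directed cycles of length $p$ that share one vertex, the hub, and are otherwise disjoint. Join every remaining vertex to the hub by two opposite arcs with entries 1. Given $z\in[1,e^L]^q$, put $2nz_i$ on one arc of the $i$-th cycle and $2n$ on its other arcs.

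This matrix has at most $2n-2$ positive entries, all at least 1, and $\sigma\le4n^2e^L$. It belongs to $\mathcal M(n,v)$ whenever

$$e^L=\theta^{-1/2},\qquad v\le\theta\le n^{-8}.$$

Diagonal similarity preserves the geometric mean $G_i=2nz_i^{1/p}$ of the $i$-th cycle. Let $b_i$ be one of its entries in $XAX^{-1}$, and put $y_i=2n/b_i$. Then $z_iy_i^p=(G_i/b_i)^p$. If every $b_i/G_i$ lies between positive constants depending only on $p$, Theorem 2 and Remark 1 give

$$T\ge\Omega(q\ln L)-O(q^2\ln2q).\tag{6.1}$$

(i) Take $\theta=v$ and the largest possible $q$, which is at least $n/(2p)$. At a vertex other than the hub, the row sum and the column sum are consecutive entries of a cycle. With strict error 1, the ratio $b_i/G_i$ therefore lies in $[2^{-p},2^p]$. With absolute error 1, we have $|b_i-G_i|\le p-1\le G_i/2$. In both cases (6.1) applies.

(ii) Let $E=\sum_j|r_j-c_j|$, so that $E\le\sqrt n\,\varepsilon F_A(x)$. Each scaled entry differs from the geometric mean of its cycle by at most the sum of $|r_j-c_j|$ over the vertices of that cycle other than the hub. Hence $|b_i-G_i|\le E$, and

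$$F_A(x)\le p\sum_iG_i+2n+pE.$$

Since $p\sqrt n\,\varepsilon\le1/2$, $p\le n$, and $2n\le G_1$, we obtain

$$E\le4n^{3/2}\varepsilon\sum_iG_i.$$

For $q=1$ and $\theta=v$, this gives $E\le G_1/2$, and (6.1) yields the first bound.

For the second, take the largest possible $q$ and $\theta=\max(\varepsilon,v)$. Then $G_j/G_i\le\theta^{-1/4}$ for all $i,j$, so

$$E\le4n^{5/2}\theta^{3/4}G_i\le G_i/2.$$

Again (6.1) applies. □

**Remark 3.** Theorems 3 and 4 agree within a factor depending only on $d$, for the strict and relative criteria, once $\ln\ln(1/v)$ exceeds a fixed polynomial in $n$ and $\ln(1/\varepsilon)$. We do not determine the additive terms, the optimal dependence on $\varepsilon$, or a matching upper bound for the absolute criterion. The bounds count the operations of Definition 2. They do not address bit complexity, or models with unit-cost rounding, exponentials, or logarithms.
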